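# Random Forests of Linear Model Trees Are Rate Optimal in Latent Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** RaFFLE is a random forest of PILOT linear model trees. In benchmarks it beats both the classical random forest and a single PILOT tree, but its existing risk bounds are no better than those of one tree. We prove both advantages in latent factor regression, where $p$ features are noisy measurements of a few hidden variables. On $n$ Gaussian cases, RaFFLE with small feature subsets attains the minimax rate $1/n+1/p$ up to logarithmic factors. This requires no sparsity and no upper bound on $p$, and it holds although the individual trees are inconsistent. A small change to the feature sampling gives the same rate on sub-Gaussian data. Already with one factor, every forest of leaf averages with leaves of at least polylogarithmic size has risk at least of order $(\log n)^{-2}$, whatever its splitting rule. A standalone PILOT tree has risk at least $n^{-1/(2-\rho)-o(1)}$, where $\rho$ is the correlation between the features. The gain arises because PILOT never refits its earlier coefficients.

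*Keywords:* Convergence Rate; Factor Model; Linear Model Trees; Lower Bounds; Random Forest.

## 1 Introduction

A random forest (Breiman, 2001) averages regression trees that are grown on bootstrap samples, with a random subset of the features available at each node. Its trees predict by leaf averages. Raymaekers et al. (2025) replaced them by PILOT trees (Raymaekers et al., 2024), which fit a univariate model at each step and pass the residuals on. They called the resulting forest RaFFLE. Over 136 datasets its mean relative $R^2$ was 0.99, against 0.92 for the classical forest and 0.91 for a single PILOT tree.

These experiments suggest that both the linear nodes and the averaging matter, but the available theory does not show it. Following Klusowski and Tian (2024), it bounds the risk of one random tree and passes to the forest by Jensen's inequality, so it cannot detect a benefit of averaging. Its rate on linear data has constants that depend on $p$, and there is no lower bound for either competitor.

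We study the question when many features carry noisy information about the same hidden variables. This is the standard model for forecasting with many predictors (Stock and Watson, 2002). With one Gaussian factor, feature correlation $\rho$, and $n\le p\le n^{O(1)}$, our results are as follows.

| Method | Excess risk |
|---|---|
| One random tree of the RaFFLE forest | at least a constant |
| A forest of leaf averages, with any splitting rule | at least of order $(\log n)^{-2}$ |
| Standalone PILOT, with the best model depth | at least $n^{-1/(2-\rho)-o(1)}$ |
| RaFFLE | at most $(\log n)^{O(1)}/n$ |

The mechanism is simple. Regression on a noisy feature shrinks the signal toward zero. In a forest of leaf averages all trees shrink in the same direction, and averaging cannot undo this. A random PILOT tree instead regresses its residual on a new feature at each step. This removes the shrinkage at a geometric rate, while the measurement noise of the earlier features stays in the prediction. That noise makes the tree a poor predictor. But it is centered, and different trees carry different noise, so the forest removes it.

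The rate $1/n+1/p$ is known for principal component regression (Bing et al., 2021), which estimates the factor space explicitly. Ensembles of least squares fits on random feature subsets have been related to principal component and ridge regression (Slawski, 2017; LeJeune et al., 2020), but there the subsets do not depend on the response. Ensembles of greedy linear fits were explored by Mentch and Zhou (2020) and Goulet Coulombe (2020). Chen et al. (2025) analyzed them under orthogonal designs and left general correlated designs open. Arlot and Genuer (2014) proved that forests can converge faster than trees when the partitions are independent of the data. The systematic bias of classical forests was documented empirically by Malhotra and Karanicolas (2020). We know of no earlier optimal rate for a greedy forest in a factor model.

Section 2 specifies the algorithm and the model. Section 3 states the upper and lower bounds, and Section 4 discusses their scope. The proofs are in the Appendix.

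## 2 Methodology

### 2.1 The forest

Each of the $M$ trees receives its own multinomial bootstrap weights $W_1,\dots,W_n$. A node is an axis-parallel box $A$, and its size is $t=\sum_iW_i1\{X_i\in A\}$. The prediction starts at the weighted mean of the response.

A *step* draws $q\le p$ features without replacement. For each of them it fits the current residuals in the node by weighted least squares, using four models: a constant (CON), a line (LIN), a constant on each side of a cut (PCON), and a line on each side of a cut (PLIN). Both sides of a cut must have size at least $n_{\rm leaf}$. The fit with the lowest value of
$$
\mathrm{BIC}_\alpha=t\log(\mathrm{RSS}/t)+\{1+\alpha(\nu-1)\}\log t
$$
is added to the prediction, where $\nu=1,2,5,7$ for the four models. The default in RaFFLE is $\alpha=1/2$.

PCON and PLIN split the node, whereas LIN is followed by another step in the same node. A path ends when CON wins, after $K$ steps (the model depth), or after $D$ splits. The forest $\hat f$ is the average of the trees. *Standalone PILOT* is one tree with $W_i=1$ and $q=p$. It may also use the continuous broken line BLIN, which splits the node and has $\nu=5$.

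We depart from the published algorithms in one respect. They truncate intermediate predictions and feature values using the ranges of the training data. We omit those truncations, and instead clip each finished tree to $[-\log n,\log n]$.

We also consider a variant, RaFFLE$^+$. Its candidates are the $q$ drawn features together with all features that were split on above the current node.

### 2.2 Latent factor data

We observe $n$ independent copies of $(X,Y)$, where
$$
X_j=a_j^\top Z+e_j\quad(j=1,\dots,p),\qquad Y=\theta^\top Z+\varepsilon, \tag{1}
$$
and $Z\in\mathbb R^d$ is hidden. The algorithm knows neither $d$ nor the loadings $a_j$. Write $\|\cdot\|$ for the $L^2$ norm over a new case. The excess risk over an oracle that observes $Z$ and knows $\theta$ is
$$
R(\hat f)=\|\hat f(X)-\theta^\top Z\|^2 .
$$
This is an upper bound on $\|\hat f(X)-\mathbb E[Y\mid X]\|^2$.

The lower bounds use the one-factor model
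$$
X_j=aZ+e_j,\qquad Y=Z+\varepsilon, \tag{2}
$$
with a fixed $a>0$ and independent standard normal $Z,\varepsilon,e_1,\dots,e_p$. Any two features have correlation $\rho=a^2/(1+a^2)$.

No method improves on the order $1/n+1/p$ in the minimax sense. Indeed, in (2) every predictor has risk at least $\operatorname{Var}(Z\mid X)=1/(1+a^2p)$. Moreover, $\theta=1$ and $\theta=1+n^{-1/2}$ give samples at Kullback–Leibler divergence $1/2$ even when $Z$ is observed, which yields the term $1/n$.

## 3 Theoretical results

The positive constants $c,C$ may change from line to line. They never depend on $n$, $p$ or $M$. We write $\ell_n$ for a quantity bounded by a fixed power of $\log n$, and we put $\eta=(\log n)^2/\sqrt n$. The Euclidean norm is $|\cdot|$. All statements are for large $n$.

### 3.1 Convergence rate of the forest

We use the following conditions.

- **Condition 1:** The dimension $d$ is fixed, $\mathbb EZ=0$ and $\operatorname{Cov}Z=I$. Given $Z$, the variables $\varepsilon,e_1,\dots,e_p$ are independent and centered. The norms $|\theta|$ and $|a_j|$ and the sub-Gaussian norms of $Z,\varepsilon,e_j$ are at most $C$. Finally, $p^{-1}\sum_ja_ja_j^\top\succeq cI$.
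- **Condition 2:** The variables $Z,\varepsilon,e_1,\dots,e_p$ are independent and Gaussian, and $\varepsilon$ and each $e_j$ have variance at least $c$.
- **Condition 3:** For a fixed $\kappa\in(0,1)$, we have $\operatorname{Cov}((Z,e_J)\mid X\in A)\succeq cI$ whenever $\#J\le1/\kappa$ and $A$ is a box of probability at least $\kappa/2$ that constrains only features in $J$.

We treat two settings. In both, $q\ge C_0\log n$ and $C_0\log n\le K\le\ell_n$, where $C_0$ is a sufficiently large constant.

- **Setting I:** Conditions 1 and 2 hold. We run RaFFLE with $q\le\ell_n$, a fixed $\alpha\in(0,1]$, a fixed $D\ge1$, and $n_{\rm leaf}\ge n^\delta$ for some fixed $\delta\in(0,1)$.
- **Setting II:** Conditions 1 and 3 hold. We run RaFFLE$^+$ with $q\le n^{O(1)}$, any $\alpha\in[0,1]$, $D=\infty$, and $n_{\rm leaf}\ge\kappa n$.

A tree makes at most $N$ steps, where $N=2^DK$ in Setting I and $N=\lceil K/\kappa\rceil$ in Setting II. We draw its $N$ feature sets in advance, use them in order, and call their union $S$. Let $\mathcal G$ be the event on which the following hold.

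- **(G1)** For each drawn set and each unit vector $v$, some $j$ in that set has $|a_j^\top v|\ge c$.
- **(G2)** No feature used at one step belongs to a set drawn for a later step.
- **(G3)** Let $\omega,\omega'$ be among $1$, $\varepsilon$, the coordinates of $Z$, and the $e_j$ with $j\in S$. Then the weighted sample mean of $1_A\omega\omega'$ is within $\eta$ of its expectation. Here $A=\mathbb R^p$ in Setting I. In Setting II, $A$ is any box constraining at most $1/\kappa$ features of $S$.

Consider a node $A$. Let $J$ be the features split on above it, $U$ the other features used so far on its path, and $V=(Z,e_J)$. The current residual has the form
$$
r=b+u^\top V+\varepsilon-\sum_{j\in U}\beta_je_j . \tag{3}
$$
We track $\|u\|_A=\operatorname{Var}(u^\top V\mid A)^{1/2}$ instead of the training error.

**Lemma 1.** *We have $P(\mathcal G^c)\le n^{-2}+N^2q/p$. On $\mathcal G$ the following hold in the root in Setting I, and in every node in Setting II.*

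*(a) The coefficients of the prediction have $\ell_1$ norm at most $C$, and $|\mathbb E[b+u^\top V\mid A]|\le C\eta$.*

*(b) The best LIN candidate lowers the RSS by at least $ct(\|u\|_A-C\eta)_+^2$.*

*(c) A LIN step replaces $u$ by $u'$ with $\|u'\|_A\le(1-c)\|u\|_A+C\eta$.*

The proofs for this subsection are given in Appendix A. A run of LIN steps is a form of $L_2$ boosting (Bühlmann, 2006). On the vector $u$ it acts like a sampled Kaczmarz iteration (Strohmer and Vershynin, 2009; De Loera et al., 2017) in a space of bounded dimension. This is why the contraction in (c) does not depend on $p$.

Call a finished tree $g$ *centered* if $\|g-\theta^\top Z-\xi\|\le\ell_n/\sqrt n$ for some $\xi$ with $\|\xi\|\le C$ and $\mathbb E[\xi\mid Z]=0$. Here $\xi$ may depend only on $Z$ and on the errors $e_j$ of the features that the tree uses. The next lemma takes the place of Jensen's inequality.

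**Lemma 2.** *Let $\Pi$ be the fraction of trees that are not centered. Then*
$$
R(\hat f)\le H+\ell_n/n+C(\log n)^2\,\Pi^2,
$$
*where $H\ge0$ and $\mathbb EH\le C(1/M+N^2q/p)$.*

An early split can spoil this argument. In the children, the error of the split feature is no longer centered given $Z$, and that feature is unlikely to be drawn again. On Gaussian data the BIC makes such splits rare, and we need the precise exponent of our bound on their probability.

In Setting I, let $\mathcal H_j$ be the functions of $X_j$ that are affine on each side of a cut leaving weight at least $n^\delta$ on both sides. Consider all $\beta$ supported on $S$ with $\|\beta\|_1\le C$, the constant of Lemma 1(a). Write $Y-\beta^\top X=\mu X_j+\zeta$ with $\zeta$ independent of $X_j$, and let $s^2=\operatorname{Var}\zeta\ge c$. With $\langle g,h\rangle_W=\sum_iW_ig_ih_i$, put
$$
T=\max_{j\in S}\ \sup_\beta\ \sup_{h\in\mathcal H_j}\frac{\langle\zeta,h\rangle_W}{s\,\|h\|_W}.
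$$

**Lemma 3.** *In Setting I, $P(T^2>x\log n)\le n^{-x/4+o(1)}$ for each fixed $x>0$.*

**Lemma 4.** *In Setting I, a tree fails to be centered with probability at most $n^{-5\alpha/4+o(1)}+N^2q/p$. In Setting II, it is centered on $\mathcal G$.*

Since Lemma 2 squares the fraction of exceptional trees, we obtain the main result.

**Theorem 1 (Optimal rate of RaFFLE).** *In Setting I, for every $\tau>0$,*
$$
R(\hat f)=O_P\!\left(\ell_n\Big(\frac1n+\frac1p\Big)+\frac1M+n^{-5\alpha/2+\tau}\right).
$$
*In particular, if $\alpha>2/5$ and $M\ge\min(n,p)$, then RaFFLE attains the minimax rate $1/n+1/p$ up to logarithmic factors.*

The range $\alpha>2/5$ contains the default value. On non-Gaussian data the univariate regressions can be nonlinear, so the trees may split early. RaFFLE$^+$ keeps the split features available, and later LIN steps then remove their errors from the prediction.

**Theorem 2 (Sub-Gaussian data).** *In Setting II,*
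$$
\mathbb ER(\hat f)\le\ell_n\Big(\frac1n+\frac qp\Big)+\frac CM .
$$

**Remark 1.** Under Condition 1, Condition 3 holds if $Z$ has a fixed law that charges no hyperplane and the $e_j$ have uniformly bounded densities given $Z$. To see this, consider $P(|v^\top Z+w^\top e_J-b|\le y)$ for a unit vector $(v,w)$. If $|w|\ge\sqrt y$, the density bound makes it $O(\sqrt y)$. Otherwise it is at most $P(|v^\top Z-b|\le2y^{1/4})+O(\sqrt y)$. So it tends to zero uniformly as $y\to0$, which bounds the conditional variances from below. Hence $Z$ may lie on a curve. For instance, the means of the features and the response may be polynomials of bounded degree in one hidden uniform variable.

**Remark 2.** In model (2) and Setting I, with probability tending to one when $p\ge n$, a tree starts with a LIN step of slope $a/(1+a^2)+o(1)$ and never revises it. The risk of that tree is then bounded away from zero.

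### 3.2 Forests without linear nodes

A leaf of an axis-parallel tree reveals little about $Z$, however many features there are.

**Lemma 5.** *In model (2), let $g$ be constant on the leaves of an axis-parallel tree with $L$ leaves. Then $\|g-Z\|^2\ge1/(1+2a^2\log L)$.*

The proof combines the van Trees inequality with a Gaussian analogue of the bound of O'Donnell and Servedio (2007) on the linear Fourier coefficients of decision trees. For leaf averages this error forces shrinkage toward zero, and the shrinkage survives averaging.

**Theorem 3.** *In model (2), let $\hat f$ be an average of any number of axis-parallel trees that predict by leaf averages.*

*(a) Suppose each tree uses the full sample or a bootstrap sample, and its leaves have size at least $\log^8(np)$. The partitions may depend on the data in any way. Then*
$$
R(\hat f)\ge\frac{1-o_P(1)}{(2a^2\log n)^2}.
$$

*(b) Suppose instead that each tree has at most $n$ leaves and computes its averages on cases independent of its partition, predicting zero in empty leaves. Then $\mathbb ER(\hat f)\ge(1+2a^2\log n)^{-2}$.*

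Both results are proved in Appendix B.

**Remark 3.** Refitting has the same effect. Suppose each member of an ensemble is the joint least squares fit on at most $K\le\ell_n$ features, chosen in any way, and $p\le n^{O(1)}$. Then the risk in model (2) is at least $(1-o_P(1))(1+a^2K)^{-2}$; see Appendix B. PILOT avoids multiple regression to save computing time, and this choice is also what makes Theorem 1 possible.

### 3.3 A single PILOT tree

Remark 2 concerns a tree that sees few features. A fairer competitor is standalone PILOT, which searches all features and can revise any coefficient. In this subsection we assume model (2) with $n\le p\le n^{O(1)}$. As in Setting I, $\alpha>0$ and $D$ are fixed and $n_{\rm leaf}\ge n^\delta$.

The *heavy path* always enters the larger child. For a node $B$ with current residuals $r_i$, let
$$
Q(B)=\sum_{X_i\in B}(r_i^2-\varepsilon_i^2).
$$

**Lemma 6.** *Fix $0<\gamma<1-\rho$ and let $k_0=\lfloor(n/\log^2n)^{1/(1+\gamma)}\rfloor$. With probability tending to one, for all $1\le k\le k_0$, the node $B$ reached after $k$ steps of the heavy path has $Q(B)\le Cnk^{-\gamma}$.*

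The recursion behind this lemma follows the analyses of greedy approximation by DeVore and Temlyakov (1996) and Luo and Spindler (2016). It leaves the tree with two options. If it stops near $k_0$ steps or sooner, it has averaged too few features. If it continues much longer, it must fit the noise.

**Theorem 4.** *For every $\tau>0$, with probability tending to one, the standalone PILOT tree $g$ satisfies*
$$
R(g)\ge n^{-1/(2-\rho)-\tau}
$$
*simultaneously for all model depths $K$. This holds with or without BLIN.*

The proofs are in Appendix C. The exponent is $2/3$ for $\rho=1/2$ and tends to $1/2$ as $\rho\to0$. So for every $\rho$, the forest is polynomially more accurate than PILOT with its model depth chosen by an oracle.

### 3.4 Time complexity

A tree in Setting I reads and sorts at most $Nq\le\ell_n$ columns, so it takes time $n\ell_n$. With $M=\min(n,p)$ the forest takes time $n\min(n,p)\,\ell_n$. When $p$ is much larger than $n\ell_n$, it reaches the optimal rate without reading most of the data.

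## 4 Conclusions

In latent factor regression, RaFFLE matches the rate of principal component regression up to logarithmic factors, using only univariate fits. Both of its ingredients are needed. Without linear nodes the rate becomes logarithmic, and without averaging it loses a power of $n$. The trees need not be accurate, as long as their errors are centered given the hidden variables.

The results have limits. They require $q$ to be much smaller than $p$, whereas the experiments of Raymaekers et al. (2025) use $q\ge0.7p$. They therefore suggest adding small values of $q$ to the tuning grid for wide, strongly correlated data. We have not analyzed the truncation of intermediate predictions or leaves of constant size, apart from Theorem 3(b). The bound $\alpha>2/5$ is sufficient, and we do not claim that it is necessary. The rate of the unmodified forest on non-Gaussian factor data remains open.

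## Appendix

An event has *overwhelming probability* if its complement has probability $o(n^{-k})$ for every $k$. With overwhelming probability,
$$
\max_iW_i\le\log n,\qquad\sum_iW_i^2=(2+o(1))n. \tag{4}
$$
The first claim is a binomial tail bound. The second follows from $\mathbb E\sum_iW_i^2=2n-1$ and the bounded differences inequality applied to $\sum_i\min(W_i,\log n)^2$. For the standard concentration inequalities used below, see Boucheron et al. (2013).

### A. Proofs for Section 3.1

**Proof of Lemma 1.** *The event $\mathcal G$.* By Condition 1, for each unit vector $v$ a fraction at least $c$ of the features has $|a_j^\top v|\ge c$. A drawn set misses all of them with probability at most $e^{-cq}$. A fixed finite net of the sphere therefore gives (G1) outside probability $CNe^{-cq}\le n^{-3}$.

The feature used at a step is independent of the later sets, so (G2) fails with probability at most $N^2q/p$.

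For (G3), condition on $S$ and on weights satisfying (4), and truncate the variables at $C\sqrt{\log n}$. The boxes cut the sample in polynomially many ways. Symmetrization, Hoeffding's inequality and a union bound give deviations $O((\log n)^{3/2}/\sqrt n)$ outside probability $n^{-3}$.

*One step.* Work on $\mathcal G$. Every node under consideration has probability at least $c$, so $\Gamma=\operatorname{Cov}(V\mid A)$ satisfies $cI\preceq\Gamma\preceq CI$. Write $\langle u,v\rangle_A=u^\top\Gamma v$.

Membership of $A$ is determined by $V$. Hence, given $A$, the variables $\varepsilon$ and $e_j$ ($j\notin J$) are centered, uncorrelated with each other, and uncorrelated with $V$.

By (G2), no candidate $j$ lies in $U$. Write $X_j=v_j^\top V+e_j1\{j\notin J\}$ and $s_j^2=\operatorname{Var}(X_j\mid A)$. By (3),
$$
\operatorname{Cov}(r,X_j\mid A)=\langle u,v_j\rangle_A,\qquad\max(c,\|v_j\|_A^2)\le s_j^2\le C. \tag{5}
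$$
Let $w=\Gamma u=(w_Z,w_J)$. The covariance in (5) equals $a_j^\top w_Z$ for a drawn feature, and $a_j^\top w_Z+w_j$ for $j\in J$. All features of $J$ are candidates, since $J$ is empty in the root. So (G1) gives
$$
\max_j|\langle u,v_j\rangle_A|/s_j\ge c|w|\ge c\|u\|_A. \tag{6}
$$

Let $\beta$ be the vector of all current slopes, and $\eta'=(1+\|\beta\|_1)\eta$. By (G3), the sample versions of $\langle u,v_j\rangle_A/s_j$ and $\langle u,v_j\rangle_A/s_j^2$ are within $C\eta'$ of these values. The gain of LIN is $t$ times the square of the first sample quantity. Thus (6) gives (b) with $\eta'$ in place of $\eta$.

A LIN step uses the candidate with the largest gain. That candidate has $|\langle u,v_j\rangle_A|/s_j\ge c\|u\|_A-C\eta'$, and its slope is $\langle u,v_j\rangle_A/s_j^2+O(\eta')$. Since $\|v_j\|_A\le s_j$,
$$
\Big\|u-\frac{\langle u,v_j\rangle_A}{s_j^2}v_j\Big\|_A^2\le\|u\|_A^2-\frac{\langle u,v_j\rangle_A^2}{s_j^2}.
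$$
This gives (c) with $\eta'$ in place of $\eta$.

*The coefficients.* Argue by induction for as long as $\|\beta\|_1\le\log n$. Let $\beta^0$ be the slopes on entering a node. By the geometric decay just proved, the absolute LIN slopes in that node sum to at most $C(1+\|\beta^0\|_1)+CK\eta\log n$.

In Setting II a split adds a slope of at most $C(1+\|\beta\|_1)$, because the split feature has sample variance at least $c$ in each child. A path contains at most $1/\kappa$ nodes. Hence $\|\beta\|_1\le C$ throughout, which closes the induction and shows $\eta'\le C\eta$.

Finally, the residuals have weighted mean zero in each node. With (G3), this bounds the intercept and gives the rest of (a). ∎

**Proof of Lemma 2.** Let $\xi_m$ be the variable $\xi$ of tree $m$ if that tree is centered, and zero otherwise. Every clipped tree has error at most $C\log n$ in norm. Hence
$$
\|\hat f-\theta^\top Z\|\le\Big\|\frac1M\sum_m\xi_m\Big\|+\frac{\ell_n}{\sqrt n}+C\Pi\log n .
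$$
If two trees use disjoint sets of features, then $\xi_m$ and $\xi_{m'}$ are independent and centered given the factor $Z$ of the new case. They are then orthogonal.

The first tree uses at most $N$ features, and the second draws its $N$ sets independently of them. So the two share a feature with probability at most $N^2q/p$. Expanding the square gives $\mathbb E\|M^{-1}\sum_m\xi_m\|^2\le C(1/M+N^2q/p)$. ∎

**Proof of Lemma 3.** *Gram matrices.* With overwhelming probability, uniformly over $j\in S$, half-lines $I$ of weight at least $n^\delta$, and affine functions $h$,
$$
\sum_{i:X_{ij}\in I}W_i^k\,h(X_{ij})^2=(k+o(1))\,n\,\mathbb E[h(X_j)^21\{X_j\in I\}],\qquad k=1,2. \tag{7}
$$
To see this, condition on weights satisfying (4). By Bernstein's inequality such half-lines have probability $P(I)\ge n^{\delta-1}/2$, so $\operatorname{Var}(X_j\mid I)\ge c/\log n$. After truncating $X_j$ at $\pm\log n$, an orthonormal basis of the affine functions on $I$ is bounded by $\ell_n/\sqrt{P(I)}$.

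Bernstein's inequality then puts each entry of the normalized Gram matrices within $n^{-\delta/4}$ of its mean, outside probability $\exp(-n^{\delta/2}/\ell_n)$. A grid of endpoints of mesh $n^{-2}$ and monotonicity in $I$ give uniformity.

*The Gaussian supremum.* Fix $j$, and condition on weights and a column $j$ that satisfy (7). The process in the definition of $T$ is then centered Gaussian, with variances
$$
\frac{\sum_iW_i^2h(X_{ij})^2}{\sum_iW_ih(X_{ij})^2}\le2+o(1).
$$
By the Borell–TIS inequality, its supremum exceeds its mean by $y$ with probability at most $\exp\{-y^2/(4+o(1))\}$. As $\#S\le\ell_n$, it suffices to show that this mean is $O(\sqrt{\log\log n})$.

Each $\zeta/s$ is a linear combination, with coefficients of bounded $\ell_1$ norm, of the population residuals of $Y$ and of the $X_k$ ($k\in S$) after regression on $X_j$. Let $\omega$ be one of these residuals. With $\phi_i=(1,X_{ij})^\top$, put
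$$
G_I=\sum_{X_{ij}\in I}W_i\phi_i\phi_i^\top,\qquad m_I=\sum_{X_{ij}\in I}W_i\phi_i\omega_i .
$$
The supremum is at most $C\max_\omega\max_I|G_I^{-1/2}m_I|$.

Consider the left half-lines in increasing order; the right ones are treated alike. By (7), $\det G_I$ lies between $n^{-C}$ and $n^C$. So the half-lines form $O(\log n)$ consecutive blocks, in each of which the determinant at most doubles.

Let $I'$ be the last half-line in the block of $I$. The eigenvalues of $G_I^{-1}G_{I'}$ are at least 1 and have product at most 2. Therefore $|G_I^{-1/2}m_I|\le\sqrt2\,|G_{I'}^{-1/2}m_I|$. The vectors on the right are partial sums of independent centered Gaussian vectors, whose total covariance is at most $CI$ by (7). By Lévy's inequality, their maximal norm has a tail at most twice that of the full sum.

We have thus bounded the supremum by a maximum of $\ell_n$ variables with bounded sub-Gaussian norms. Its mean is $O(\sqrt{\log\log n})$. ∎

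**Proof of Lemma 4.** Work on $\mathcal G$. If CON wins in a node covered by Lemma 1, the best LIN gain is at most $\mathrm{RSS}\cdot\alpha(\log t)/t\le C\log n$. Lemma 1(b) then gives
$$
\|u\|_A\le C\eta. \tag{8}
$$
By Lemma 1(c), the bound (8) also holds after $C\log n$ consecutive LIN steps.

*Setting II.* Consider a path that does not end by CON. It has $K$ steps, so one of its nodes contains at least $\kappa K-1$ LIN steps. For large $C_0$, (8) holds after them.

Later LIN steps preserve (8). At a later split, apply (5) in each child, with the error of the split feature included in $V$. The fitted slope is $O(\eta)$, so (8) holds in the child with a larger constant. This happens at most $1/\kappa$ times.

Thus (8) holds in every leaf. By (3) and Lemma 1(a), the unclipped tree is within $C\eta$ of $\theta^\top Z+\xi$, where
$$
\xi=\sum_{\text{leaves }A}1_A\sum_{j\in U_A}\beta_{A,j}e_j .
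$$
A leaf $A$ constrains no feature of $U_A$, so $\mathbb E[\xi\mid Z]=0$. By Lemma 1(a), $\|\xi\|\le C$ and the prediction has bounded sub-Gaussian norm. Clipping therefore changes it by $o(1/n)$, and the tree is centered.

*Setting I, up to the first split.* Fix $0<x<5\alpha$, and assume also (7) and $T^2\le x\log n$. If the tree never splits, (8) holds at its end and it is centered as above. Otherwise, consider its first split, on a feature $j$. The residual just before it equals $\mu X_j+\zeta$ plus a constant.

The split cannot be PLIN. Indeed, (G3) gives $\mathrm{RSS}_{\rm LIN}=(1+o(1))ns^2$ for feature $j$, while $\mathrm{RSS}_{\rm LIN}-\mathrm{RSS}_{\rm PLIN}\le s^2T^2$. Hence
$$
n\log(\mathrm{RSS}_{\rm LIN}/\mathrm{RSS}_{\rm PLIN})\le(x+o(1))\log n,
$$
which is less than the difference $5\alpha\log n$ between the two penalties.

So the split is PCON, and its gain is at least every LIN gain. Let $\tilde X_j$ be column $j$ minus its weighted mean. By (7), its sum of squares within the more probable side of the cut is at least $cn$. Its projection on the step function therefore has norm at most $(1-c)\|\tilde X_j\|_W$. Comparing the square roots of the two gains on feature $j$ yields
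$$
|\mu|\|\tilde X_j\|_W-sT\le(1-c)|\mu|\|\tilde X_j\|_W+sT .
$$
It follows that the PCON gain is at most $CT^2\le C\log n$. The same then holds for every LIN gain, so (8) holds just before the split.

*Setting I, after the first split.* Let $g_0$ be the prediction just before the split, and $U$ the features used until then. Then $g_0$ is within $C\eta$ of $\theta^\top Z+\xi$, with $\xi=\sum_{j\in U}\beta_je_j$.

Let $h$ be the sum of all later fits. It is affine on each of at most $2^D$ boxes of weight at least $n^\delta$, and by (G2) it involves only features of $S\setminus U$. Two bounds hold with overwhelming probability, uniformly over functions of this form.

First, $|\langle\omega,h\rangle_W|\le\ell_n\|h\|_W$ if $\omega=\varepsilon$, or if $\omega=e_k$ with $k\in S$ and $h$ does not involve $X_k$. Given the weights and the columns on which $h$ may depend, $\omega$ is an independent Gaussian vector. The vector $h$ lies in one of polynomially many subspaces of dimension at most $\ell_n$. A chi-square bound and (4) prove the claim.

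Second, $\|h\|^2\le C\|h\|_W^2/n$. Given a box $A$, an affine function $l$ of a Gaussian vector has a log-concave law. So $l^2\ge c\,\mathbb E[l^2\mid A]$ with conditional probability at least $1/2$. The sets $E=A\cap\{|l|\ge y\}$ have VC dimension at most $\ell_n$. The relative deviation inequality (Vapnik, 1998), applied to the sample and then to the bootstrap sample, shows that their weights are $nP(E)+O(\ell_n\sqrt{nP(E)}+\ell_n)$. Since $A$ has weight at least $n^\delta$, the claim follows.

No step increases the RSS, so $\|h\|_W^2\le2\langle Y-g_0,h\rangle_W$. By (3), (8), Lemma 1(a) and the first bound, $\|h\|_W\le\ell_n$. By the second, $\|h\|\le\ell_n/\sqrt n$. Clipping is 1-Lipschitz and changes $g_0$ by $o(1/n)$, so the tree is centered.

The probability bound follows from Lemmas 1 and 3 on letting $x\uparrow5\alpha$. ∎

**Proof of Theorems 1 and 2.** Let $\pi$ be the probability that a tree is not centered, so that $\mathbb E\Pi=\pi$. In Setting I, Markov's inequality gives $\Pi^2=O_P(\pi^2)$, and Lemma 4 gives $\pi^2\le n^{-5\alpha/2+o(1)}+\ell_n/p$. In Setting II, $\mathbb E\Pi^2\le\pi\le n^{-2}+N^2q/p$. Insert these bounds in Lemma 2. ∎

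### B. Proofs for Section 3.2

**Proof of Lemma 5.** Condition on $Z=z$, so that the features are independent. For a box $A=\prod_jI_j$, put $m_j(A)=\mathbb E[e_j\mid az+e_j\in I_j]$. The score of the leaf containing $X$ is
$$
\partial_z\log P_z(A)=a\sum_jm_j(A).
$$
Along the path of $X$, the vector $(m_j)_j$ is a martingale that starts at zero. Each split changes only one of its coordinates. Hence $\mathbb E_z[m_jm_k]=0$ at the leaf for $j\ne k$.

By Jensen's inequality, $e^{\lambda m_j}\le e^{\lambda^2/2}/P_z(X_j\in I_j)$ for all $\lambda$. Taking $\lambda=m_j$ and summing over $j$ gives $\sum_jm_j(A)^2\le2\log(1/P_z(A))$. So the Fisher information of the leaf satisfies
$$
\mathcal I(z)=a^2\,\mathbb E_z\sum_jm_j^2\le2a^2\sum_AP_z(A)\log\frac1{P_z(A)}\le2a^2\log L .
$$
For a standard normal prior, the van Trees inequality (Gill and Levit, 1995) states that every estimator has mean squared error at least $1/(1+\mathbb E\,\mathcal I(Z))$. ∎

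**Proof of Theorem 3.** For each tree $g$, taking expectations over a new case,
$$
\mathbb E[(Z-g)Z]=\|Z-g\|^2+\mathbb E[g(Y-g)]. \tag{9}
$$
Since $\|Z\|=1$, the norm $\|Z-\hat f\|$ is at least the average of (9) over the trees.

(a) By Lemma 5, the first term of (9) is at least $1/(1+2a^2\log n)$. For leaf averages, the weighted sample version of the second term is zero.

With overwhelming probability all $|Y_i|\le\log n$. So we may truncate $Y$ at that level, at a cost of $o(1/n)$, and assume $|g|\le\log n$. A tree has at most $L=n/\log^8(np)$ leaves. After rounding the leaf values to multiples of $1/n$, such trees give at most $(np)^{CL}$ different vectors on the sample.

By symmetrization and $\mathbb E\sum_iW_i^2\le2n$, the expected supremum of the difference between the sample and population means of $g(Y-g)$ is at most
$$
C(\log n)^2\sqrt{L\log(np)/n}\le C(\log n)^{-3/2}.
$$
By Markov's inequality, the average over the trees of the second term of (9) is $o_P(1/\log n)$.

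(b) Given the partition, the expected prediction in a leaf $A$ is $\mathbb E[Z\mid A]$ times the probability that $A$ is not empty. So the expectation of (9) is at least $1-\|\mathbb E[Z\mid\text{leaf}]\|^2$. This equals $\|Z-\mathbb E[Z\mid\text{leaf}]\|^2$. Apply Lemma 5 and Jensen's inequality. ∎

For Remark 3, the first term of (9) is at least $1/(1+a^2K)$. With probability $1-O(n^{-2})$, all weighted sample moments of order at most two are within $C\eta$ of their expectations. Since $\operatorname{Cov}X\succeq I$, the fitted coefficients then have $\ell_1$ norm $O(\sqrt K)$, and the second term is $O(K\eta)$. Clipping controls the exceptional members of the ensemble.

### C. Proofs for Section 3.3

Let $B$ be a box that constrains a set $J$ of at most $D$ features and contains $t\ge n^\delta$ cases. Let $P_B$ be the projection on the span of $1$, $Z$ and $e_J$ over those cases. With probability tending to one, the following hold uniformly in $B$.

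- **(C1)** $t=(1+o(1))nP(B)$ and $\sum_{X_i\in B}\varepsilon_i^2=(1+o(1))t$.
- **(C2)** Over the cases in $B$, the projection of $\varepsilon$ on the span of $1$, $Z$ and any $k$ features has squared length at most $C(k+1)\log n$.
- **(C3)** For $j\notin J$, $|\sum_{X_i\in B}((I-P_B)\varepsilon)_i\,e_{ij}|\le C\sqrt{t\log n}$.
- **(C4)** If $t\ge2^{-D}n$, the sample and population second moments on $B$ agree within a factor $1+o(1)$, for all affine functions of $Z$ and at most $k_0+1$ features.
- **(C5)** Any two observed values of one feature differ by at least $n^{-C}$. Also $\sum_i\bar e_i^2\le2n/p$, where $\bar e=p^{-1}\sum_je_j$.

The boxes cut the sample in polynomially many ways. So (C1)–(C3) follow from binomial, chi-square and Gaussian tail bounds with a union bound. For (C3), note that $e_j$ is independent of $Z$, $\varepsilon$ and $e_J$. Statement (C5) is elementary.

For (C4), the vector $(Z,e_J)$ given $B$ has bounded density and bounded second moments, so its covariance is at least $cI$. The other errors are independent of it. Hence $1_B(1,Z,e)$ is sub-Gaussian with second moment matrix at least $cI$. Bernstein's inequality, over nets of sparse directions and a grid of inner and outer boxes, gives relative error $O(\sqrt{k_0\log n/n})=o(1)$.

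The rest of the argument is deterministic on this event. We do not count a final CON as a step.

**Proof of Lemma 6.** Nodes on the heavy path have $t\ge2^{-D}n$. Let $F_k=Q(B)/t$ after $k$ steps. Let $\Delta$ be $Z$ minus the prediction, so that $r=\varepsilon+\Delta$, and let $\beta$ be the slopes. Write $\langle\cdot,\cdot\rangle_t$ for the sample mean of a product on $B$.

By (C2) and the choice of $k_0$, $|\langle\varepsilon,\Delta\rangle_t|=o(k^{-\gamma/2})\|\Delta\|_t$. Suppose that $F_k\ge k^{-\gamma}$ and that the residuals have mean zero on $B$. Since $F_k=\|\Delta\|_t^2+2\langle\varepsilon,\Delta\rangle_t$, both $\|\Delta\|_t^2$ and $\langle r,\Delta\rangle_t$ equal $(1+o(1))F_k$.

Let $\Lambda=\max_j|\langle r,X_j\rangle_t|$. We have $aZ=p^{-1}\sum_jX_j-\bar e$. By (C5), $|\langle r,\bar e\rangle_t|\le Cn^{-1/2}=o(k^{-\gamma})$. Therefore
$$
(1-o(1))F_k\le\Lambda\,(1/a+\|\beta\|_1).
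$$
Moreover $\mathbb E[\Delta^2\mid B]\ge\sum_{j\notin J}\beta_j^2+c|\beta_J|^2$, and $\beta$ has at most $k$ nonzero entries. By (C4) and $F_k\ge k^{-\gamma}$,
$$
1/a+\|\beta\|_1\le(1+o(1))\big(\sqrt k+Ck^{\gamma/2}\big)\sqrt{F_k}.
$$

Conditioning a Gaussian vector on a convex set does not increase its covariance matrix (Brascamp and Lieb, 1976). With (C4), each feature thus has sample variance at most $(1+o(1))/(1-\rho)$ on $B$. So the best LIN step lowers $F_k$ by at least $(1-\rho-o(1))\Lambda^2$. This is at least $\gamma F_k/k$ once $k$ exceeds a constant.

Now $1-\gamma/k\le(1+1/k)^{-\gamma}$, and a LIN step never increases $F_k$. Hence such steps never raise $k^\gamma F_k$ above the larger of 2 and its previous value.

There are boundedly many other steps. During an initial bounded number of steps, $F_k\le C$. A LIN step directly after BLIN, where the residual mean may be nonzero, does not increase $F_k$. At a split, $Q$ does not increase on the parent, and by (C2) it is at least $-Ck\log n$ on the smaller child. So there $F_{k+1}\le2(F_k)_++o(k^{-\gamma})$. Altogether $k^\gamma F_k\le C$. ∎

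**Proof of Theorem 4.** Write $R=R(g)$ and $k_1=\lceil k_0\log^2n\rceil$.

*A short heavy path.* Suppose the heavy path has $k\le k_0+k_1$ steps. Its leaf has probability at least $c$. Both that leaf and its prediction depend on at most $k$ features, given which $Z$ has variance at least $1/(1+a^2k)$. Hence $R\ge c/k_1$.

From now on, suppose the path is longer. Let $B$ be its node after $k_0$ steps. By Lemma 6, $Q(B)\le Ck_1$ at that time.

*Counting the later steps in $B$ and its descendants.* A step in a node of size $t$ beats CON, so it multiplies the RSS by at most $t^{-\alpha/t}$. Call the step *large* if it starts with $\mathrm{RSS}\ge t/4$. Call it *negligible* if it starts with $\mathrm{RSS}\le n^{-C_1}$, for a large constant $C_1$. The contraction has three consequences:

- A large step lowers the RSS by at least $c\log n$.
- A node of size $t$ has at most $Ct$ steps that are neither large nor negligible.
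- By (C5) and a geometric sum, the absolute slopes of all negligible LIN steps add up to at most $1/n$.

Let $N_1$ be the number of large steps. Let $t_*$ be the largest size of one of these nodes whose RSS falls below a quarter of its size, or zero if there is none. Put $m=\max(N_1,t_*)$.

Either the next $k_1$ steps of the heavy path are all large, or $t_*\ge2^{-D}n$. So $m\ge k_1$. There are at most $2^{D+1}$ nodes, so the first $k_0$ steps and the later non-negligible steps number at most $Cm$ in total.

If $m=N_1$, the final tree has $Q(B)\le Ck_1-cN_1\log n$. If $m=t_*$, then by (C1) it has $Q\le-t_*/2$ on the node defining $t_*$. In both cases some leaf $A\subseteq B$ has
$$
-Q(A)\ge cm. \tag{10}
$$

*Overfitting forces a large risk.* Let $A$ have size $t$ and split features $J$. Let $\beta$ be its slopes on the features outside $J$, and $v=\sum_{j\notin J}\beta_je_j$. Given $(Z,e_J)$, the unclipped prediction in $A$ is Gaussian with variance $|\beta|^2$. When $|Z|\le\log n-1$, the squared error after clipping is at least the minimum of 1 and the squared error before clipping. With (C1), this gives
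$$
nR\ge c\,t\min(|\beta|^2,1). \tag{11}
$$

If $|\beta|>1$, then (10), (C1) and (11) give $cm\le-Q(A)\le2t\le CnR$.

Suppose $|\beta|\le1$. Over the cases in $A$,
$$
\mathrm{RSS}\ge|(I-P_A)(\varepsilon-v)|^2\ge|\varepsilon|^2-|P_A\varepsilon|^2-2v^\top(I-P_A)\varepsilon .
$$
Our count of the steps shows that $\|\beta\|_1\le C\sqrt m\,|\beta|+1/n$. By (C2), (C3) and (11),
$$
cm\le-Q(A)\le C\log n+C\sqrt{t\log n}\,\|\beta\|_1\le C\log n+C\sqrt{m\,nR\log n}.
$$
In either case $nR\ge cm/\log n\ge ck_0$.

Combining the short and long paths,
$$
R\ge c\min(1/k_1,\ k_0/n)=n^{-1/(1+\gamma)-o(1)}.
$$
Choose $\gamma$ sufficiently close to $1-\rho$. The event (C1)–(C5) does not depend on $K$, so the bound holds for all $K$ at once. ∎
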